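# Inapproximability of Optimal Protection for Discrete-time SIS Epidemics with Bounded or Geometric Infectious Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watkins and Pappas studied an SIS epidemic on an undirected network in which a controller pays, per contact, to protect susceptible people. They replaced the infinite-horizon optimal control problem by a tractable one-step rollout. We ask how close any efficient controller can come to the true optimum, in the worst case over networks with edge-dependent transmission probabilities. Protecting everyone at all times is optimal to within a factor $O(\Delta)$, where $\Delta$ is the largest cost-weighted degree. For $n$ nodes and unit costs, this factor is $O(n)$. We prove that this guarantee is essentially the best possible for every bounded infectious period: a factor $n^{1-\varepsilon}$ is NP-hard with unit costs, and a factor $\Delta^{1-\varepsilon}$ is PSPACE-hard with polynomially bounded costs. For the standard SIS process, with any fixed recovery probability $\delta\in(0,1)$ and polynomially bounded costs, a factor $n^{1/50}$ is PSPACE-hard. When $\delta\le 1/100$, this holds even for monotone dynamics. Unless PSPACE = MA, the PSPACE-hard factors cannot be attained by controllers of polynomial size, however much offline computation goes into their design.

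## I. Introduction

A disease that leaves no immunity can circulate in a contact network for a very long time, and suppressing it requires repeated decisions about whom to protect. Much of the theory for such decisions rests on mean-field approximations [2]. For the stochastic process itself, the optimal feedback law solves a Markov decision process with exponentially many states. Watkins and Pappas [1] therefore proposed a rollout controller, and proved that each of its decisions is a submodular minimization. Their analysis leaves open how much is lost relative to the optimum, and whether a different efficient controller could avoid the loss.

Earlier results give some reason for optimism. It was shown in [3] that a curing policy built on a good ordering of the nodes eliminates an SIS epidemic quickly. Finding the best ordering is NP-hard, but it was shown in [4] that an $O(\log^2 n)$ approximation is efficiently computable. Approximation algorithms are also known for static interventions [5], [6]. These results concern particular policies or surrogate objectives, and they do not determine the approximability of the optimal feedback cost. Strong inapproximability is known for the firefighter problem [7], which is deterministic and has a hard budget and no recovery.

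For general stochastic control, lower bounds go well beyond NP-hardness. Games against nature capture PSPACE [8], while queueing network control [9] and succinctly described Markov decision processes [10] require exponential time. Interactive proofs were used in [11] to show that certain stochastic problems are PSPACE-hard to approximate. The closest earlier work is that of Allender, Arora, Kearns, Moore and Russell [12], who used interactive proofs to rule out small, approximately optimal policies for factored Markov decision processes. That reduction is free to write a verifier into the transition law. An epidemic offers no such freedom: all nodes follow the same disease, contacts are symmetric, and any transmission can be blocked for a price.

**Statement of Contributions.** We give what are, to our knowledge, the first polynomial-factor inapproximability results for optimal feedback protection of an SIS process. They concern the model of [1], with any fixed weighting of protection against infection and with edge-dependent transmission probabilities.

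| Infectious period | Edge costs | Factor | Hardness |
|---|---|---|---|
| any bounded law | all equal to 1 | $n^{1-\varepsilon}$ | NP |
| any bounded law | all equal to 1 | $n^{1/2-\varepsilon}$ | PSPACE |
| any bounded law | polynomially bounded | $\Delta^{1-\varepsilon}$ | PSPACE |
| geometric, any $\delta\in(0,1)$ | polynomially bounded | $n^{1/50}$ | PSPACE |

The first and third exponents are optimal, since protecting everyone attains $O(\Delta)$. The bounded laws include the seven-to-ten-day period simulated in [1].

The last row is the main technical contribution. For $\delta\le1/100$ its instances are monotone, so a controller offered two alternatives can simply buy both. We overcome this by making eradication equivalent to a paid search through the transcripts of an interactive proof, with the epidemic's own randomness deciding where each transcript is stored.

## II. Problem Statement

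Sections II-A and II-B recall the epidemic and actuation models of [1]. Section II-C states the control problem and the form of our lower bounds.

### A. Epidemic Model

The process runs on an undirected graph with $n$ nodes. Each edge has a transmission probability $\beta_{ij}=\beta_{ji}\in[0,1]$. A node is either susceptible or in one of the infected compartments $I_1,\dots,I_p$. We write $\mathcal I(X)$ for the set of infected nodes in state $X$.

On each step, every infected neighbor $j$ of a susceptible node $i$ transmits independently with probability $\beta_{ij}$. If any succeeds, $i$ enters $I_1$. Infected nodes ignore transmissions and move independently according to a fixed Markov chain, which returns them to susceptibility with probability one. The number of steps from entering $I_1$ to this return is the *infectious period*.

The period is *bounded* if it is at most some constant with probability one. In the *standard* SIS process, $p=1$ and an infected node recovers with probability $\delta$ on each step. We call a standard process *monotone* if
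$$\prod_j(1-\beta_{ij})\ge\delta\qquad\text{for every node } i. \tag{1}$$
Under (1), enlarging the infected set never lowers any node's probability of being infected at the next step.

### B. Actuation Model

At each time, the controller observes $X$ and chooses a set $\mathcal P$ of susceptible nodes, which cannot be infected on that step. Each edge has a positive integer cost $c_{ij}=c_{ji}$, and the action costs
$$\mathcal C(\mathcal P\mid X)=\sum_{i\in\mathcal P}\ \sum_{j\in\mathcal N_i\cap\mathcal I(X)}c_{ij},$$
where $\mathcal N_i$ is the set of neighbors of $i$. Let $\Delta=\max_i\sum_{j\in\mathcal N_i}c_{ij}$. *Blanket protection* is the policy that always protects all susceptible nodes. It is the base policy of the rollout in [1].

### C. Optimal Control Problem

We study the infinite-horizon problem of [1, Section II-C], with the protection cost above and a linear infection cost:
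$$J=\sum_{t\ge0}\Big[\mu\,\mathcal C(\mathcal P(t)\mid X(t))+(1-\mu)|\mathcal I(X(t))|\Big],\qquad V^\star=\inf_\pi\mathbb E_\pi J .$$
The infimum is over all non-anticipating policies. The disease chain and $\mu\in(0,1)$ are fixed and rational, and implicit constants may depend on them. An instance consists of the graph, the rational $\beta_{ij}$, the $c_{ij}$, and the initial state.

**Definition 1 (Hardness Within a Factor).** The control problem is *PSPACE-hard within a factor $g$* if, for every $\mathcal L\in\mathrm{PSPACE}$, a polynomial-time algorithm maps each input $w$ to an instance and to numbers $A,B\le\mathrm{poly}(|w|)$, with $B\ge4gA$, such that:

- if $w\in\mathcal L$, then $V^\star\le A$;
- if $w\notin\mathcal L$, then every policy has $J>B$ with probability at least $2/3$.

NP-hardness within a factor $g$ is defined in the same way. •

## III. Limits on Efficient Control of SIS

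Section III-A collects the tools we need. Section III-B treats bounded infectious periods, and Section III-C treats the standard process.

### A. Mathematical Preliminaries

We begin with the benchmark for our lower bounds.

**Lemma 1 (Blanket Protection).** *The expected cost of blanket protection is at most $\big(1+\frac{\mu}{1-\mu}\Delta\big)V^\star$. It is also $O(n(1+\Delta))$ from every state.*

**Proof:** Let $\rho=O(n)$ be the total expected remaining infectious time of the initially infected nodes. Every policy costs at least $(1-\mu)\rho$. Blanket protection allows no new infections, so it costs at most $(1-\mu+\mu\Delta)\rho$. •

Definition 1 immediately makes it hard to estimate $V^\star$ within a factor $g$. It also restricts controllers.

**Lemma 2 (Consequences for Controllers).** *Suppose the problem is hard within a factor $g$ for NP or for PSPACE.*

1. *If a randomized polynomial-time controller always has expected cost at most $gV^\star$, then that class is contained in BPP.*
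2. *In the PSPACE case, suppose every instance admits a policy of expected cost at most $gV^\star$ that is computed by a polynomial-size circuit, possibly with memory and random bits. Then PSPACE = MA.*

Here MA is the class of languages with short certificates that can be checked in randomized polynomial time.

**Proof:** Simulate the controlled process until the infection disappears or the cost exceeds $B$. This takes at most $B/(1-\mu)+1$ steps. Accept if $J\le B$. By Markov's inequality, the acceptance probability is at least $3/4$ when $w\in\mathcal L$. Otherwise it is at most $1/3$, for any policy. This proves the first claim. For the second, use the circuit as the certificate. •

We use IP = PSPACE [13], [14] in the following form.

**Lemma 3 (Interactive Proofs, Round by Round [15]).** *Let $\mathcal L\in\mathrm{PSPACE}$. Given $w$ and a power of two $q$, one can construct in time $\mathrm{poly}(|w|,q)$ a game of $L$ moves and a Boolean circuit $\Phi$ on its complete transcripts. Each move is either a* choice *of one bit or a* challenge *from a set of size $q$. Both $L$ and the size of $\Phi$ are $\mathrm{poly}(|w|,\log q)$. For some $d\le\mathrm{poly}(|w|)$ independent of $q$, there are at most $d$ challenges and the following hold.*

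1. *If $w\in\mathcal L$, the choices can be made as functions of earlier moves so that $\Phi$ accepts, whatever the challenges are.*
2. *If $w\notin\mathcal L$, there is a set of* doomed *partial transcripts that contains the empty transcript and no accepted complete one. A doomed transcript remains doomed after any choice, and after all but at most $d$ values of a challenge.*

This is the usual analysis of Shen's protocol over $\mathbb F_q$. The choices spell out univariate polynomials of degree at most $d$. A transcript is doomed if, as of its last completed round, a check has failed or the current claim is false. Property 2 is called round-by-round soundness in [16].

We also use the standard double-rail construction [17]: any Boolean circuit can be rewritten, at twice the size, using only AND and OR gates applied to the inputs and their negations.

In both reductions, a *lock* is an edge with $\beta=0$ and cost $C$. A lock transmits nothing, but it raises the price of protecting one endpoint while the other is infected. Remark 1 removes the need for zero probabilities.

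### B. Bounded Infectious Periods

With a bounded period, a group that is infected earlier is also certain to have recovered earlier. This lets the epidemic compute a negation.

**Theorem 1 (Blanket Protection Has the Optimal Exponent).** *Fix a disease chain with a bounded infectious period, $\mu\in(0,1)$, and $\varepsilon>0$. The control problem is*

- *(a) NP-hard within a factor $n^{1-\varepsilon}$ when all costs equal 1;*
- *(b) PSPACE-hard within a factor $n^{1/2-\varepsilon}$ when all costs equal 1;*
- *(c) PSPACE-hard within a factor $\Delta^{1-\varepsilon}$ when costs are polynomially bounded.*

**Proof:** Take $q\ge10d^2$ in Lemma 3 and split each challenge into fair coin tosses. This gives a game with binary moves $z_1,\dots,z_r$. It can be won surely if $w\in\mathcal L$, and with probability at most $1/10$ otherwise. For a language in NP there is such a game without coins.

*Blocks.* Let $D$ be the longest possible infectious period. Fix a trajectory of the disease chain that starts in $I_1$ and remains infected for $D$ steps, and let $\theta>0$ be its probability.

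We choose integers $m,M,C$ at the end, with $m$ dividing $M$. The network is made of *carrier* blocks of $m$ nodes and *guard* blocks of $M$ nodes. Each block $W$ is divided evenly among $m$ *tracks* and has a level $\ell(W)$. Blocks are connected in two ways.

- To *feed* $W$ from a carrier of level $\ell(W)-1$, join each node of $W$ to the carrier's node on the same track, with $\beta=1$ and unit cost.
- To *guard* $W$ by a guard of level $\ell(W)-D$, join the two blocks completely by locks.

A guard infected at the time given by its level is still partly infected at time $\ell(W)-1$, and has fully recovered at time $\ell(W)$.

*The network* has four parts.

1. **Clock.** There is a clock carrier at each level from $0$, and a clock guard at each level from $1-D$, up to the highest level needed. Clock blocks of positive level are fed and guarded by the clock. The carrier of level $0$ starts in $I_1$. A guard of level $\ell\le0$ has no feeder and starts at position $1-\ell$ of the fixed trajectory. Each of its nodes is thus infected at time $\ell+D-1$ with probability at least $\theta$, and susceptible from time $\ell+D$ on. All other nodes of the network start susceptible.

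2. **Moves.** Move $k$ has a carrier $Z_k$ of level $2k$. For a choice, $Z_k$ is fed by the clock and has no guard. For a coin, add a carrier $Y_k$ of level $2k-1$, fed by the clock with probability $\beta_0$ in place of $1$. Join $Y_k$ completely to $Z_k$ with $\beta=1$ and unit cost, and guard both by the clock.

3. **Negations.** The *inverter* $N_k$ is a guard of level $2k+2$, fed and guarded by the clock. It is also joined to $Z_k$ track by track, with $\beta=1$ and unit cost, so that $Z_k$ can infect it one step early. A carrier $\bar Z_k$ is fed by the clock and guarded by $N_k$.

4. **Verifier and trap.** Give clock blocks the *value* $1$, give $Z_k$ the value $z_k$, and give $N_k$ the value $1-z_k$. Each $\bar Z_k$, and each further block, has one or two feeders and one guard. Its value is the AND of its guard's value with the OR of its feeders' values. Such blocks implement delays, OR, conversion of a carrier to a guard, and AND. Use them to build a block $T$ of $M$ nodes with value $1-\Phi(z)$. Add a set $T'$ of $M$ nodes with level $\ell(T)+1$, and make $T\cup T'$ a clique with $\beta=1$ and cost $C$.

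The number of blocks is $S=\mathrm{poly}(|w|)$, independent of $m,M,C$. We may assume $S$ is large, and we will have $m\ge S^2$. Put $\gamma=1/(100S)$, and choose a rational $\beta_0\le1/m$ with $|(1-\beta_0)^m-1/2|\le\gamma$.

If the levels of inverters are lowered by one, then levels differ by at most one across every transmitting edge. Hence, under any policy,
$$\text{no node is infected before its level, except that inverters may be one step early.} \tag{2}$$

*The case $w\in\mathcal L$.* For a coin, let $z_k=1$ if $Y_k$ contains an infected node at time $2k-1$. Make the choices by the winning strategy. At time $t$, protect a susceptible node of $W$ if it has an infected neighbor across a transmitting edge and either

- $t\ge\ell(W)$, or
- $t=\ell(W)-1$ and $W$ has value $0$.

The second clause does not apply to the blocks $Y_k$.

By induction on time, blocks of value $1$ are entirely infected at their level, and inverters of value $0$ are entirely infected one step early. A block $Y_k$ can acquire infections only at its level. No other infections occur. In particular, the trap is never exposed.

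We check that no lock is ever paid for. The guard of $W$ is susceptible from time $\ell(W)$ on. If a guarded block $W$ is protected at time $\ell(W)-1$, it has value $0$ and a feeder of value $1$. Its guard then has value $0$, and so is already susceptible. Finally, suppose $W$ is itself a guard. Its transmitting neighbors are susceptible from time $\ell(W)+D-1$ on, and the blocks it guards are susceptible before that time.

Each node is infected at most once, so each remaining edge is paid for at most $2D$ times. We may therefore take
$$A=O\big(S(M+m^2)\big),\qquad\text{or}\qquad A=O(SM)\ \text{ if there are no coins.} \tag{3}$$

*The case $w\notin\mathcal L$.* Put $b=\mu C\gamma\theta M/2$ and $B=\gamma mb$, and fix any policy. Define the coins as above. For a choice, let $z_k=0$ if at least $2\gamma m$ nodes of $Z_k$ are susceptible at time $2k$, and let $z_k=1$ otherwise.

Call the protection of one node at one time *costly* if it adds at least $b$ to $J$. A track is *damaged* if one of its nodes receives a costly protection. It is *spoiled* if it is damaged, or if for some choice with $z_k=1$ its node in $Z_k$ is susceptible at time $2k$. When $J\le B$, at most $\gamma m$ tracks are damaged and at most $(1+2S)\gamma m\le m/2$ are spoiled.

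Consider a guard of level $\ell$ for which either $\ell\le0$, or at least $\gamma M$ nodes enter $I_1$ at time $\ell$. Say that it *fails* if fewer than $\gamma\theta M/2$ of its nodes are infected at time $\ell+D-1$. By Chernoff's bound, some guard fails with probability at most $Se^{-\gamma\theta M/8}=o(1)$.

Suppose $J\le B$ and no guard fails. We claim that the following blocks enter $I_1$ at their level:

- each clock block of positive level, on all undamaged tracks;
- each inverter of value $1$, on at least $\gamma m$ tracks;
- each other block of value $1$ and positive level, on all unspoiled tracks.

We use induction on the level. For choice blocks the claim holds by definition. Any other block $W$ in the list has a guard of value $1$, so protecting a node of $W$ at time $\ell(W)-1$ is costly. Unless $W$ is an inverter, (2) shows that it is entirely susceptible at that time. A feeder of value $1$ then infects it on the stated tracks. For a coin block, the infected node of $Y_k$ does so instead. If $N_k$ has value $1$, then $Z_k$ is susceptible at time $2k$ on at least $2\gamma m$ tracks. On these tracks $N_k$ is not infected early. At least $\gamma m$ of them are undamaged, and there the clock infects $N_k$ on time. This proves the claim.

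Apply the claim to the run up to a coin toss. If the cost so far, including the current action, is at most $B$ and no guard has failed, then at least $(1-\gamma)m$ nodes of $Y_k$ are exposed and unprotected. The conditional probability that $z_k=1$ is then within $2\gamma$ of $1/2$. Coupling the coins with fair ones gives
$$\Pr\big(J\le B,\ \text{no guard fails},\ \Phi(z)=1\big)\le\tfrac1{10}+2\gamma S=0.12 .$$

It remains to handle $\Phi(z)=0$. By the claim, at least $M/2$ nodes of $T$ enter $I_1$ at time $\ell(T)$. Take these nodes and equally many from $T'$, which are susceptible by (2). Sample their successive infectious periods in advance, and consider the *ideal* trajectories in which each node is infected immediately whenever it is susceptible.

These trajectories are independent, and none is susceptible at two consecutive times. Those in $T'$ have the law of those in $T$, delayed by one step. So the expected number infected is at least $M/2$ at every time. Except with probability $O(B)e^{-M/16}=o(1)$, the ideal number stays above $M/4$ for more than $B/(1-\mu)$ steps.

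While at least $M/8$ trap nodes are infected, every protection in the trap is costly, and nodes that have never been protected follow their ideal trajectories. If $J\le B$, induction shows that at least $M/4-\gamma m\ge M/8$ trap nodes are infected throughout those steps. Their infection cost exceeds $B$, a contradiction. Thus $\Pr(J\le B)\le0.12+o(1)$.

*Parameters.* If $m^2\le M$, or if there are no coins, (3) gives $B/A=\Omega(Cm/S^3)$. Also $n\le(S+1)M$ and $\Delta\le nC$. For a sufficiently large constant $\nu=\nu(\varepsilon)$, take:

- for (a), no coins, $m=M=S^\nu$ and $C=1$;
- for (b), $m=S^\nu$, $M=m^2$ and $C=1$;
- for (c), $m=S^2$, $M=S^4$ and $C=S^\nu$. •

### C. The Standard SIS Process

Geometric recovery gives no sharp deadlines, and a monotone process gives no negation. The next construction needs neither. It starts from widespread infection, which the controller must clear one gate at a time.

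**Theorem 2 (Hardness for Standard and Monotone SIS).** *Fix rational $\delta,\mu\in(0,1)$. For the standard SIS process with costs at most $n^5$, the control problem is PSPACE-hard within a factor $n^{1/50}$. If $\delta\le1/100$, this holds on monotone instances.*

**Proof:** Let $M$ be a sufficiently large power of two, polynomial in $|w|$. Apply Lemma 3 with $q=M^{20}$. We may assume $d\le M$ and $L\le\sqrt M$.

*Storing transcripts.* Form a layered directed graph with a root followed by $L$ layers of $q$ vertices. Call its vertices *slots*, and include every arc between consecutive layers. In a challenge layer, label the slots by the $q$ distinct challenges. In a choice layer, label half by $0$ and half by $1$. A path from the root then spells a partial transcript.

Each arc may be *open* or closed. There is an acyclic monotone circuit of size $q^2\,\mathrm{poly}(|w|,\log q)$, with one input for each arc, that contains the following gates:

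- $\mathrm{reach}_v$, which equals $1$ exactly when an open path leads from the root to $v$;
- $\mathrm{accept}$, which equals $1$ whenever an open path spells an accepted transcript. The converse holds if no slot has two open incoming arcs.

To build it, compute reachability layer by layer. By the same recursion, compute for each slot, bit position and bit value whether some open path to that slot has that value in that position. At each final slot $v$, apply the double-rail form of $\Phi$ and take the AND with $\mathrm{reach}_v$. Take the OR of the results.

Write each circuit gate as the OR of two ANDs, over sets that we call its *first* and *second inputs*. An empty AND equals $1$. We add three kinds of special gates:

- a *constant gate* $0$, whose first and second inputs are both itself, and which supplies the constant zero to the circuit;
- for each slot $v$, a *toll gate*, whose first and second inputs are both $\mathrm{reach}_v$;
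- for each arc $e$ leaving $v$, a *latch*, which supplies the circuit's input for $e$. Its first input is the toll gate of $v$, and its second input is itself.

For large $M$ there are at most $M^{41}$ gates in all.

*Constants.* Let $a=1-\delta$ and $\bar x=1/(1+\delta)$. Choose rationals $\lambda,h$ and an integer $\kappa\ge100$ such that
$$e^{-0.9a\lambda}\le\frac a{50},\qquad 18.95\le\frac{h\bar x}{\ln(1/a)}\le19,\qquad a+\frac{2(\lambda+h)}{\sqrt\kappa}\le a^{0.99}. \tag{4}$$
If $\delta\le1/100$, take $\lambda=4.5$. Let $s$ be the least multiple of $10$ with $a^s\le1/M$, and let $\sigma=0.9s$. Then $s=\Theta(\log M)$ and $a^s=\Theta(1/M)$.

*The network.* Each gate $g$ has three blocks $U_g,W_g,O_g$, of sizes $\kappa^2M$, $\kappa M$ and $M$. Each arc $e$ also has a single *trigger* node $u_e$. There is one *core* block $K$, whose size is $\kappa$ times the total number of triggers and nodes in the blocks $U_g$.

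In this proof, to *feed* a block from a block $F$ means to join the two completely, with $\beta=\lambda/|F|$ and unit cost. The edges are as follows.

1. The core feeds itself and every $U_g$. Each $U_g$ feeds $W_g$, and each $W_g$ feeds $O_g$.
2. Every trigger is joined to every core node, with $\beta=h/|K|$ and unit cost.
3. $U_g$ is joined completely by locks to $O_{g'}$ for each first input $g'$ of $g$. The same holds for $W_g$ and the second inputs. For the latch of $e$, the block $U_e$ is also joined by locks to $u_e$.
4. $O_0$ is joined completely by locks to every trigger and to every $O_g$, including itself. The core is joined completely by locks to $O_{\rm accept}$.
5. For each toll gate $g$, both $U_g$ and $W_g$ are joined completely to $O_0$, with $\beta=0$ and cost $R$.

A pair that receives both a feeding edge and a lock has the probability of the former and the cost of the latter. Initially $\lceil\bar x|K|\rceil$ core nodes and all other nodes are infected. Set
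$$R=n^4,\qquad A=M^5R,\qquad B=M^6R,\qquad C=M^7R .$$
Since $M^{40}\le n\le M^{43}$, we have $C\le n^5$ and $B\ge4n^{1/50}A$.

If $\delta\le1/100$, then $h\le\lambda$, so $\sum_j\beta_{ij}\le\lambda(1+1/\kappa)\le4.55$ at every node. Each $\beta_{ij}$ is $o(1)$, so the product in (1) exceeds $e^{-4.6}>\delta$. The instance is therefore monotone.

*Basic estimates.* Call a block *empty* if it has no infected node, and *full* if at least a fraction $0.9a$ of it is infected. An empty $O_g$ represents the value $1$. Call the core *steady* if its infected fraction is within $0.025$ of $\bar x$. A steady core is full.

Conditionally on the past, each of the following implications fails with probability at most $\exp(-\Omega(M^{0.1}))$.

- **(E1)** If the core is steady and none of it is protected at time $t$, then it is steady at time $t+1$.
- **(E2)** If $F$ is full and feeds a block none of which is protected at time $t$, then that block is full at time $t+1$.
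- **(E3)** If $O_g$ is full at time $t$, then it is nonempty at times $t,\dots,t+\sigma$.

Indeed, by (4), a full feeder infects an unprotected susceptible node with probability at least $1-a/50$. For (E1), if the current fraction is $x$, the next has mean in $[1-\delta x-a/50,\ 1-\delta x]$. Since $\bar x=1-\delta\bar x$, this mean is within $0.025-0.005a$ of $\bar x$. For (E2), every node is next infected with probability at least $0.98a$. Hoeffding's inequality gives both. For (E3), each of $\Omega(M)$ nodes avoids recovery for $\sigma$ steps with probability $\Theta(M^{-0.9})$.

The infected fraction of a steady core lies in $[0.95\bar x,1.05\bar x]$. Hence (4) gives, for a susceptible unprotected trigger while the core is steady,
$$a^{20}\le\Pr(\text{the trigger escapes infection on the next step})\le a^{18}. \tag{5}$$

Finally, give infected nodes of $U_g,W_g,O_g$ the weights $1,\sqrt\kappa,\kappa$. On average, an infected node causes at most $\lambda$ infections in its feeder and at most $\lambda/\kappa$ in the block it feeds. So while all susceptible nodes of $U_g$ are protected, the expected total weight of the three blocks contracts on each step by a factor $a+2\lambda/\sqrt\kappa\le a^{0.99}$. The weight starts at $O(M)$, which proves the following.

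- **(E4)** From any state, protecting $U_g$ for $1.1s$ steps empties $U_g,W_g,O_g$ with probability at least $1/2$. Likewise, protecting $W_g$ for $1.1s$ steps empties $W_g,O_g$ with probability at least $1/2$.

This uses only the randomness of recoveries and transmissions inside the gate.

*The case $w\in\mathcal L$.* Declare a latch *cleared* once $W_e$ and $O_e$ are empty. Declare a circuit gate cleared once its first inputs are cleared and its three blocks are empty, or its second inputs are cleared and $W_g,O_g$ are empty. The controller protects the susceptible nodes of:

- $U_g$ or $W_g$ of a circuit gate, once all the corresponding inputs are cleared;
- $U_e$ or $W_e$ of a latch, whenever all its neighbors across locks are susceptible;
- the core, once $\mathrm{accept}$ is cleared.

These actions never pay for a lock, and the output block of a cleared gate stays empty. If the core ceases to be steady before it is protected, the controller switches to blanket protection. By (E1) and Lemma 1, this contingency adds $o(1)$ to the expected cost per step.

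The controller also keeps a current slot $v$, initially the root. It waits until $\mathrm{reach}_v$ is cleared, and then protects the block $W_g$ of the toll gate of $v$. It continues until the latch of some *suitable* arc out of $v$ is cleared. In a challenge layer every arc is suitable. In a choice layer, the suitable arcs are those leading to the bit prescribed by the winning strategy. The controller then stops protecting the toll gate and moves along that arc.

By (E4), the output block of the toll gate becomes empty in $O(s)$ expected steps, and remains so while the toll is paid. Divide the subsequent time into windows of $1.1s+1$ steps. Generate the triggers' transitions from independent uniform variables. By (5), each trigger has an event of probability $\Omega(a^{22s})=\Omega(M^{-22})$, depending only on its own variables in the window, that makes it susceptible after the first step and keeps it so while the core is steady.

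At least $q/2$ arcs are suitable, so some suitable arc $e$ has this event with probability $\Omega(M^{-2})$. In that case $U_e$ is protected for $1.1s$ steps. Conditionally on the triggers' variables, (E4) clears the latch with probability at least $1/2$, unless the contingency intervenes. Thus tolls are paid for $O(LsM^2)$ expected steps in total, at $O(M^2R)$ per step.

The resulting path spells an accepted transcript. By (E4), each wait for a gate $\mathrm{reach}_v$ or for $\mathrm{accept}$ to be cleared takes $O(ns)$ expected steps. Once the core is protected, give core nodes and triggers weight $1$. The contraction then applies to the whole network, so the infection disappears in $O(\log n)$ expected steps. The total expected duration is at most $n^2$, and each step costs at most $n^2$ apart from tolls. Hence
$$V^\star=O(LsM^4R+n^4),$$
which is at most $A$ for large $M$.

*The case $w\notin\mathcal L$.* Fix any policy. A *payment* is a pair $(v,t)$ such that some node in $U_g\cup W_g$, for the toll gate $g$ of $v$, is protected at time $t$. Order the payments by time. While $O_0$ is full, each costs at least $0.9a\mu MR$. Put
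$$Q=\big\lceil B/(0.9a\mu MR)\big\rceil=O(M^5).$$
Call an arc *open* from the first time the output block of its latch is empty.

A payment $(v,t)$ *hits* an arc $e$ out of $v$ if, on each of the steps starting at times $t+3,\dots,t+\sigma-2$, the core is steady and $u_e$ is susceptible, is unprotected, and escapes infection. By (5), the conditional probability of a given hit is at most
$$p_*=a^{18(\sigma-4)}=O(M^{-16.2}).$$
We bound two events concerning the first $Q$ payments.

A *collision* occurs if two distinct arcs into the same slot are hit. Fix the indices of two payments and the position of the target slot within its layer. A collision for these requires $2(\sigma-4)$ distinct escapes, by two different triggers. Reveal the triggers' transitions one at a time, in chronological order. Each payment precedes its window, so we know whether an escape is required before we reveal it. The probability is thus at most $p_*^2$. A collision therefore has probability at most
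$$Q^2q\,p_*^2=O(M^{-2.4}).$$

Next, consider a payment at a slot that, at that time, is reached by a unique open path spelling a doomed transcript. By Lemma 3, at most $d$ outgoing arcs extend this transcript to one that is not doomed. Call a hit on such an arc *lucky*. A lucky hit occurs with probability at most $Qdp_*=o(1)$.

Let $H=\lceil B/(1-\mu)\rceil$, which is polynomial in $M$. With probability $1-o(1)$, there is no collision, there is no lucky hit, and (E1)–(E3) hold for all blocks and all $t\le H$. We show that $J>B$ on this event.

Suppose instead that $J\le B$. Then no lock is paid for, since $\mu C>B$. The infection is gone by time $H$, so there is a first time $\tau\le H$ at which the core is not steady. All times considered below precede $\tau$.

By induction and (E2), the three blocks of the constant gate remain full, since locks to $O_0$ prevent their protection. Hence no trigger or output block is protected, and there are at most $Q$ payments. Applying (E2) three times gives, for $t\ge3$,
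$$O_g\text{ is not full at }t\ \Longrightarrow\ \text{part of }U_g\text{ is protected at }t-3,\text{ or part of }W_g\text{ at }t-2. \tag{6}$$
By (E3), no output block is empty at any time up to $\sigma$.

For a circuit gate, (6) and the locks show that $O_g$ can be empty only if the output blocks of all its first inputs, or of all its second inputs, were empty earlier. By induction through the circuit, if $O_g$ is empty at time $t$, then $g$ equals $1$ on the arcs open at time $t$. In particular, a payment at $v$ can be made only when an open path already reaches $v$.

Now suppose that an arc $e$ out of $v$ opens at time $t$. Before then $W_e$ is never protected, since $O_e$ is nonempty. By (E3), $O_e$ is not full at any of the times $t-\sigma,\dots,t$. By (6), part of $U_e$ is therefore protected at each of the times $t-\sigma,\dots,t-3$. At all those times, $u_e$ is susceptible and the output block of the toll gate of $v$ is empty. Applying (6) to the toll gate at time $t-\sigma$ gives a payment at $v$ at time $t-\sigma-3$ or $t-\sigma-2$. In either case that payment hits $e$.

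So every open arc was hit by a payment made after its tail was reached. As there is no collision, every slot has at most one open incoming arc. As there is no lucky hit, every open path from the root spells a doomed transcript. The gate $\mathrm{accept}$ therefore equals $0$, and $O_{\rm accept}$ is nonempty at time $\tau-1$. No core node is protected at that time, so (E1) makes the core steady at time $\tau$. This contradiction completes the proof. •

**Remark 1 (On Extreme Transmission Probabilities).** Both theorems remain true with every edge probability strictly between $0$ and $1$. Let $V_{\max}=\mathrm{poly}(n)$ bound the optimal cost from every state. Moving each $\beta_{ij}$ by at most $\eta$ changes each transition law by at most $n^2\eta$ in total variation. If $n^2\eta V_{\max}\le(1-\mu)/2$, the old optimal policy and value function satisfy the new Bellman recursion up to half the stage cost, so $V^\star$ at most doubles. The event $J>B$ is decided in polynomially many steps, and our proofs give it probability above $0.8$ when $w\notin\mathcal L$. Both reductions have enough slack for a sufficiently small, inverse-polynomial $\eta$. •

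**Remark 2 (Matching Upper Bound).** With polynomially bounded costs, $V^\star$ can be approximated within a factor $1+1/\mathrm{poly}(n)$ in polynomial space. Let $V_H\le V^\star$ be the optimal cost over $H$ steps. Under a policy attaining it, infection survives all $H$ steps with probability at most $V_H/((1-\mu)H)$. Switching to blanket protection at that point gives $V^\star\le(1+\mathrm{poly}(n)/H)V_H$. For polynomial $H$, depth-first dynamic programming evaluates $V_H$ in polynomial space. The approximation problems in Theorems 1(b), 1(c) and 2 are therefore PSPACE-complete. •

## IV. Conclusions and Future Work

For every bounded infectious period, no polynomial-time controller improves the worst-case guarantee of blanket protection by a polynomial factor, unless NP ⊆ BPP. This applies to the rollout of [1] under any efficient tuning rule. For the standard SIS process, a polynomial loss persists even on monotone instances. Unless PSPACE = MA, it cannot be avoided by training a compact policy offline.

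Both reductions use the fact that protecting a person means paying for all of that person's infected contacts, including contacts that carry little risk. They do not settle the case in which all edges have the same cost and the same transmission probability, or the case in which contacts can be protected individually. We have also not treated unbounded periods other than the geometric, nor tried to optimize the exponent in Theorem 2. For the diseases covered here, a strong performance guarantee will have to use some restriction on the network or its parameters.
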